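# Certifying Independence Metropolis-Hastings for Log-Concave Targets: Certification Profiles, the Brascamp-Lieb Ratio, and Limits of Weight Diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation output cannot validate the independence Metropolis-Hastings algorithm for arbitrary targets. We ask at what iteration length it can do so when the target is known to be log-concave. We define the certifiable risk as the smallest error bound that can be confirmed by a diagnostic that is reliable for every log-concave target. Under regularity conditions, we find its exact limit throughout the logarithmic cutoff window. The limit lies strictly above the Gaussian profile of the true risk. It depends on one further parameter, the ratio of the two sides of the Brascamp-Lieb inequality for the log importance weight. We compute the limit for Gaussian pairs, product measures, and Bayesian logistic regression with a Laplace proposal. For Gaussian proposals, we also show that the weights alone certify convergence within a bounded number of window widths, but that they cannot always attain the optimal profile.

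## 1 Introduction

The independence Metropolis-Hastings (IMH) algorithm (Hastings, 1970; Tierney, 1994) turns independent draws from a proposal $Q$ into a Markov chain with target $\Pi$. In high dimensions it may need a very long run, and the required length is rarely known in advance. A run is therefore usually stopped when a diagnostic computed from its output looks satisfactory.

Let $X_0\sim Q$ and let $X_0,\dots,X_{T-1}$ be the IMH chain. Brown (2026) studies the risk
$$
R_T(Q,\Pi)=\sup_{\|f\|_\infty\le1}\mathbb E\Big|\frac1T\sum_{t=0}^{T-1}f(X_t)-\int f\,d\Pi\Big|.
$$
For a sequence of pairs $(Q_n,\Pi_n)$, let $w_n=d\Pi_n/dQ_n$. Let $H_n$ and $\sigma_n^2$ be the mean and variance of $\log w_n$ under $\Pi_n$, and put
$$
Z_n=\frac{\log w_n-H_n}{\sigma_n},\qquad T_n(z)=1\vee\lfloor e^{H_n+z\sigma_n}\rfloor .
$$
Write $\zeta$ for a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. If $\sigma_n\to\infty$ and $Z_n\Rightarrow\zeta$ under $\Pi_n$, Brown proves the cutoff profile
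$$
R_{T_n(z)}(Q_n,\Pi_n)\to2\,(1-\Phi(z)).\tag{1}
$$
The same paper shows that diagnostics are unreliable, because the target can be changed at will on a set that the proposals miss.

However, the three targets for which Brown establishes (1) are all log-concave, and the user knows this before the run. A log-concave density cannot be changed at will. This suggests the question studied here. *If the target is known only to be log-concave, how much of the convergence in (1) can be certified from the output?* We show that the best bound that any reliable diagnostic can confirm at time $T_n(z)$ tends to
$$
2\left(1-\frac{\Phi(z)}{\mathbb E\exp\{\rho(\zeta-z)_+^2/2\}}\right).\tag{2}
$$
Here $\rho\in(0,1]$ measures how close $\log w_n$ is to equality in the Brascamp-Lieb inequality for $\Pi_n$. Two samplers with the same cutoff profile can therefore have different certification profiles.

The paper is organized as follows. Section 2 defines the certifiable risk, and Section 3 proves (2). Section 4 shows that $\rho=1/2$ for a Gaussian variance mismatch and $\rho=1$ for a mean mismatch. The Laplace proposal in logistic regression also has the profile with $\rho=1$, for which nothing can be certified until the center of the window has been passed. Section 5 treats diagnostics that see only the importance weights.

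Earlier work on diagnostics for these samplers includes the ratio of the largest weight to the sum of the weights. Chatterjee and Diaconis (2018) introduce this ratio, show that it can fail, and justify it for certain Gibbs measures. Vehtari et al. (2024) fit the tail of the weights, and Hu (2026) gives spectral gap certificates for transport proposals. Smola (2026) proves an impossibility result for finite lists of test functions, and Mirsohi et al. (2026) give certificates of failure. To our knowledge, the optimal time at which convergence becomes certifiable has not been determined before.

Several of our tools are classical. The lower bound combines indistinguishable alternatives (Bahadur and Savage, 1956; Donoho, 1988; Brown, 2026, Theorem 8) with the tangent envelope of Gilks and Wild (1992). The upper bound combines the auxiliary variable of slice sampling (Neal, 2003) with the dilation inequality of Nazarov, Sodin and Volberg (2003). The link between Bregman costs and the Brascamp-Lieb inequality appears in Cordero-Erausquin (2017).

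## 2 Background and Motivation

All proposals and targets have everywhere positive densities on $\mathbb R^d$. A target is *log-concave* if its density is $e^{-V}$ with $V$ convex. A run of length $T$ uses independent proposals $Y_0,\dots,Y_{T-1}\sim Q$ and independent uniform variables for the acceptance steps.

A *diagnostic* is a measurable rule, possibly randomized, that either passes or fails the run. It may use $Q$, $T$, the proposals, the uniform variables and the differences $V(Y_i)-V(Y_j)$. It may also use any derivatives of $V$ that exist at the $Y_i$. In particular it sees the whole chain.

Fix $\delta\in(0,1/2)$. A diagnostic is *$\epsilon$-reliable* if it passes with probability at most $\delta$ under every log-concave target $\nu$ with $R_T(Q,\nu)>\epsilon$. The *certifiable risk* is
$$
\overline R_T(Q,\Pi)=\inf\{\epsilon\ge0:\text{some $\epsilon$-reliable diagnostic passes under $\Pi$ with probability}\ge1-\delta\}.
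$$
For log-concave $\Pi$ we have $R_T\le\overline R_T\le2$. The diagnostic in this definition may be designed with $\Pi$ in mind, so a lower bound on $\overline R_T$ applies even to a user who has guessed the target correctly. The guess cannot be trusted, since reliability is required for all log-concave targets.

Log-concavity is the natural borderline. Suppose reliability were required whenever $\nabla^2V\succeq-\eta I$, for some $\eta>0$. A Gaussian potential could then be bent downward beyond an arbitrarily distant hyperplane until almost all of the mass lay there. The certifiable risk of a Gaussian target would equal $2$ at every $T$.

We use three results of Brown (2026, Theorem 3 and Lemma 4). First, for every Borel set $B$,
$$
R_T(Q,\Pi)\ge2\,\Pi(B)(1-Q(B))^T.\tag{3}
$$
Second, let $a(u)=\mathbb E_Q[1\wedge(w/u)]$ and $p=\Pi(w>u)$. If $p<1$, then
$$
R_T\le\sqrt{\frac{2}{Ta(u)}}+\frac{2}{Ta(u)}+\frac{2p}{1-p}+2p.
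$$
Since $R_T\le2$, it follows that for every $u>0$,
$$
R_T(Q,\Pi)\le\frac4{\sqrt{Ta(u)}}+6\,\Pi(w>u).\tag{4}
$$
Third, suppose $T_n,L_n\to\infty$ and
$$
\Pi_n(w_n\le T_n/L_n)\to m\in(0,1],\qquad\Pi_n(T_n/L_n\le w_n\le T_nL_n)\to0.\tag{5}
$$
Then $R_{T_n}(Q_n,\Pi_n)\to2(1-m)$.

## 3 High-dimensional Certification Theory and Certification Profiles

Let $\Pi_n$ have density $e^{-V_n}$ on $\mathbb R^{d_n}$, with $V_n\in C^3$ and $\log w_n\in C^2$. Define the *Brascamp-Lieb ratio* and the associated vector field by
$$
\rho_n=\frac{\operatorname{Var}_{\Pi_n}(\log w_n)}{\mathbb E_{\Pi_n}\big[\nabla\log w_n^T(\nabla^2V_n)^{-1}\nabla\log w_n\big]},\qquad\xi_n=(\nabla^2V_n)^{-1}\nabla Z_n .
$$
The inequality of Brascamp and Lieb (1976) states that $\rho_n\le1$. We make the following assumptions.

- **(A1)** $\sigma_n\to\infty$ and $Z_n\Rightarrow\zeta$ under $\Pi_n$.
- **(A2)** $I\preceq\nabla^2V_n\preceq\kappa I$ for a fixed $\kappa$.
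- **(A3)** The Lipschitz constants of $\nabla Z_n$ and $\xi_n$ tend to $0$, and $\mathbb E_{\Pi_n}\|\nabla\xi_n\|_F^2$ is bounded.
- **(A4)** $\rho_n\to\rho>0$.

Condition (A1) is the hypothesis of (1). The risks and $\rho_n$ are affine invariant, so (A2) and (A3) need only hold in some affine coordinates. The proposals need not be Gaussian or log-concave. None of these conditions is imposed on the alternatives against which a diagnostic must be reliable.

Put
$$
J_\rho(z)=\mathbb E\exp\{\rho(\zeta-z)_+^2/2\}\in(1,\infty],\qquad\Psi_\rho(z)=1-\frac{\Phi(z)}{J_\rho(z)} .
$$

**Theorem 1.** *Assume (A1)–(A4). For every $z\in\mathbb R$ and $\delta\in(0,1/2)$,*
$$
\lim_{n\to\infty}\overline R_{T_n(z)}(Q_n,\Pi_n)=2\Psi_\rho(z).
$$
*Moreover, $\limsup_n\overline R_{T_n(z)}(Q_n,\Pi_n')\le2\Psi_\rho(z)$ for any targets with $\|\Pi_n'-\Pi_n\|_{TV}\to0$.*

The second statement allows the optimal diagnostic to be built from an approximation of the target, such as a fitted Gaussian.

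Since $J_\rho>1$, certification is always late. If a risk level in $(0,2)$ is reached at $z_0$, it becomes certifiable at some $z_1>z_0$. The ratio of the two iteration lengths is asymptotic to $e^{(z_1-z_0)\sigma_n}$, which diverges. The extreme case is
$$
\Psi_1(z)=\frac{\varphi(z)}{\varphi(z)+z_+\Phi(z)},
$$
which equals $1$ for $z\le0$. For $\rho<1$ a nontrivial bound can be certified at every $z$, and $\Psi_\rho(0)=1/(1+\sqrt{1-\rho})$. In all cases $\Psi_\rho(z)\sim1-\Phi(z)$ as $z\to\infty$. Late in the window, the certifiable risk therefore matches the true risk to leading order.

We begin the proof with a general lower bound. For a convex $V$ and a nonempty open set $A$, let $V_A$ be the supremum of the affine minorants of $V$ that touch $V$ at a point of $A$. Let $B_A=V-V_A\ge0$. When $V\in C^2$,
$$
B_A(x)=\inf_{x+e\in A}B(x,e),\qquad B(x,e)=V(x)-V(x+e)+\nabla V(x+e)^Te=\int_0^1t\,e^T\nabla^2V(x+te)\,e\,dt.\tag{6}
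$$

**Theorem 2.** *Let $\Pi$ be log-concave, let $A$ be open with $TQ(A^c)<1-2\delta$, and let $K>0$. Then*
$$
\overline R_T(Q,\Pi)\ge2\left(1-\frac{\Pi(A)}{\mathbb E_\Pi\, e^{K\wedge B_A}}\right)\big(1-TQ(A^c)\big).
$$

*Proof.* The function $V-(K\wedge B_A)=\max\{V-K,V_A\}$ is convex and equals $V$ on $A$. Hence $d\nu\propto e^{K\wedge B_A}d\Pi$ defines a log-concave target, with $\nu(A)=\Pi(A)/\mathbb E_\Pi e^{K\wedge B_A}$.

Run both targets with the same random inputs. If every proposal lies in $A$, the diagnostic sees identical data. So a diagnostic that passes under $\Pi$ with probability at least $1-\delta$ passes under $\nu$ with probability at least $1-\delta-TQ(A^c)>\delta$. If it is $\epsilon$-reliable, then $\epsilon\ge R_T(Q,\nu)$. Now apply (3) to $\nu$ with $B=A^c$. ∎

For the upper bound we must prevent an alternative from placing its mass where $\Pi_n$ has almost none. The next lemma does this with constants that do not depend on the dimension.

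**Lemma 3.** *Let $\mu$ have density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$, and let $\nu$ be log-concave. Let $X\sim\nu$, let $U$ be an independent uniform variable on $(0,1)$, and for $b\in\mathbb R$ put*
$$
S=\log\frac{d\nu}{d\mu}(X)+\log U-b .
$$
*Then for all $s>0$ and $\lambda>1$,*
$$
\mathbb P(|S|>11\kappa\lambda^2s)\le\mathbb P(|S|\ge s)^\lambda .
$$

*Proof.* For a closed set $E\subseteq\mathbb R^m$, let $E_\lambda$ be the set of points of $E$ such that every segment through the point has at least a fraction $1-1/\lambda$ of its length in $E$. Nazarov, Sodin and Volberg (2003, §1) prove that $\gamma(E_\lambda)\le\gamma(E)^\lambda$ for every probability measure $\gamma$ with a log-concave density, which may vanish in places. See also Fradelizi (2009).

Write $e^{-\tilde V}$ for the density of $\nu$. The vector $(X,\tilde V(X)-\log U)$ has the log-concave density $e^{-y}1\{y\ge\tilde V(x)\}$ on $\mathbb R^{d+1}$. The variable $S$ is the value of $P(x,y)=V(x)-y-b$ at this vector. Take $E=\{|P|\ge s\}$. It suffices to show that $|P|\le11\kappa\lambda^2s$ on every segment on which $|P|<s$ for more than a fraction $1/\lambda$ of the length.

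Parametrize such a segment by $[0,1]$, and let $\chi$ be the restriction of $P$ to it. There are points $t_1<t_2<t_3$, with gaps of at least $1/(2\lambda)$, at which $|\chi|<s$. The second divided difference at these points shows that $\chi''\le16\lambda^2s$ somewhere. The Hessian bounds then give $0\le\chi''\le16\kappa\lambda^2s$ everywhere.

The linear interpolant of $\chi$ at $t_1$ and $t_3$ is bounded by $s+2\lambda s$ on $[0,1]$. It differs from $\chi$ by at most $\frac12\sup\chi''$. Thus $|\chi|\le s+2\lambda s+8\kappa\lambda^2s\le11\kappa\lambda^2s$. ∎

The ratio $\rho$ enters through the next lemma. It says that lowering $Z_n$ by $\lambda$ costs $\rho\lambda^2/2$ in the sense of (6), and that the cheapest direction is $-\xi_n$. We often omit the index $n$.

**Lemma 4.** *Assume (A1)–(A4). Let $X\sim\Pi_n$ and $X^\lambda=X-\lambda\rho\,\xi(X)$, with $\lambda>0$ fixed.*

1. *We have*
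$$
Z(X^\lambda)=Z(X)-\lambda+o_P(1),\qquad V(X^\lambda)=V(X)-\lambda\rho\,\nabla V(X)^T\xi(X)+\rho\lambda^2/2+o_P(1).
$$
2. *If $\Pi_n(E_n)\to0$, then $\mathbb P(X^\lambda\in E_n)\to0$.*
3. *For fixed $z\in\mathbb R$ and $K>0$, and $A=\{Z<z\}$,*
$$
K\wedge B_A(X)\ge K\wedge\frac{\rho\,(Z(X)-z)_+^2}2-o_P(1).
$$

*Proof.* Let $\ell_n\to0$ bound both Lipschitz constants in (A3), and let $\Gamma=\nabla Z^T\xi=\xi^T\nabla^2V\xi$. Then $\mathbb E\,\Gamma(X)=1/\rho_n$, $\|\xi\|^2\le\Gamma$ and $\|\nabla Z\|^2\le\kappa\Gamma$. Hence $\|\nabla\Gamma\|^2\le4\kappa\ell_n^2\Gamma$. The Brascamp-Lieb inequality gives $\operatorname{Var}\Gamma(X)\le4\kappa\ell_n^2/\rho_n\to0$.

So $\Gamma(X)\to1/\rho$ in probability, and $\|\xi(X)\|$ and $\|\nabla Z(X)\|$ are tight. For fixed $r$, the Lipschitz bounds now give, uniformly over $\|x-X\|\le r$,
$$
\|\nabla Z(x)-\nabla Z(X)\|=o(1),\qquad\Gamma(x)=\rho^{-1}+o_P(1),\qquad\xi(X)^T\nabla^2V(x)\xi(X)=\rho^{-1}+o_P(1).\tag{7}
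$$
The last relation follows by replacing $\xi(X)$ with $\xi(x)$. Taylor's formula and (7) prove part 1.

For part 2, take $n$ so large that $\lambda\ell_n\le1/2$. Then $x\mapsto x-\lambda\rho\xi(x)$ is a diffeomorphism. The power series of the logarithm gives $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$ when $\|M\|_{op}\le1/2$. The relative entropy of the law of $X^\lambda$ with respect to $\Pi_n$ is therefore
$$
\mathbb E\big[V(X^\lambda)-V(X)-\log\det(I-\lambda\rho\nabla\xi)\big]\le\lambda\rho\,\mathbb E[\operatorname{div}\xi-\nabla V^T\xi]+\lambda^2\,\mathbb E\Big[\frac\kappa2\|\xi\|^2+\|\nabla\xi\|_F^2\Big].
$$
The first term vanishes by integration by parts. The second is at most a constant $C$. The entropy inequality then gives $\mathbb P(X^\lambda\in E_n)\le(C+\log2)/\log(1/\Pi_n(E_n))\to0$.

For part 3, (6) gives $B(X,e)\ge\|e\|^2/2$, so only $\|e\|\le\sqrt{2K}$ matters. Let $x=X+te$ with $t\in[0,1]$. The Cauchy-Schwarz inequality and (7) give, uniformly in $e$ and $t$,
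$$
e^T\nabla^2V(x)\,e\ge\frac{(e^T\nabla Z(x))^2}{\Gamma(x)}=\rho\,\big(Z(X+e)-Z(X)\big)^2+o_P(1).
$$
Insert this in (6) and use $Z(X+e)<z$. ∎

We next bound the risk of any log-concave target that resembles $\Pi_n$ on the region the proposals can reach. We use that $T_n(z)\sim e^{H_n+z\sigma_n}\to\infty$. This follows from (A1), since $e^{H_n+(z-1)\sigma_n}\ge\Pi_n(Z_n\le z-1)\to\Phi(z-1)$.

**Lemma 5.** *Assume (A1)–(A4). Let $\nu_n$ be log-concave, and write $d\nu_n/d\Pi_n=c_ne^{h_n}$ with $c_n>0$. If $h_n1\{Z_n\le z\}\to0$ in $\Pi_n$ probability, then*
$$
\limsup_{n\to\infty}R_{T_n(z)}(Q_n,\nu_n)\le2\Psi_\rho(z).
$$

*Proof.* We may assume that $J=J_\rho(z)<\infty$, and we may pass to subsequences.

*Step 1: extrapolation by convexity.* Let $X\sim\Pi_n$, and fix $\eta>0$ and $0<\lambda_1<\lambda_2$. On the event $\{Z(X)\le z+\lambda_1-\eta\}$, parts 1 and 2 of Lemma 4 show that $h(X^{\lambda_1})$ and $h(X^{\lambda_2})$ are $o_P(1)$. The function $h-V$ is concave, and $X^{\lambda_1}$ lies between $X$ and $X^{\lambda_2}$. Therefore
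$$
(h-V)(X)\le\frac{\lambda_2\,(h-V)(X^{\lambda_1})-\lambda_1\,(h-V)(X^{\lambda_2})}{\lambda_2-\lambda_1}.
$$
Insert the expansion of $V$ from Lemma 4. The terms linear in $\lambda$ cancel exactly, which leaves $h(X)\le\rho\lambda_1\lambda_2/2+o_P(1)$ on this event.

Apply this on $\{j\eta\le Z(X)-z<(j+1)\eta\}$, with $\lambda_1=(j+2)\eta$ and $\lambda_2=(j+3)\eta$, for finitely many $j\ge0$. Since $Z(X)$ is tight and $\eta$ is arbitrary,
$$
h(X)\le\rho\,(Z(X)-z)_+^2/2+o_P(1).\tag{8}
$$

*Step 2: no mass escapes.* Apply Lemma 3 with $\mu=\Pi_n$, $\nu=\nu_n$ and $b=\log c_n$. The variable $S$ has the continuous distribution function
$$
F_n(s)=\mathbb E_{\nu_n}[1\wedge e^{s-h}]=c_n\,\mathbb E_{\Pi_n}[e^h\wedge e^s].
$$
By (8), $F_n(s)\le c_n(J+o(1))$ for each fixed $s$. By the hypothesis on $h$, for large $n$,
$$
F_n(1)-F_n(-1)\ge c_n\big((1-e^{-1})\Phi(z)-o(1)\big)\ge c_n\Phi(z)/2 .
$$
In particular $c_n$ is bounded, and we may assume $c_n\to c$. For each fixed $\lambda>1$, Lemma 3 with $s=1$ yields
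$$
\mathbb P(|S|>11\kappa\lambda^2)\le e^{-\lambda c_n\Phi(z)/2},\qquad\text{and so}\qquad1-e^{-\lambda c_n\Phi(z)/2}\le c_n(J+o(1)).\tag{9}
$$
If $c=0$, dividing by $c_n$ gives $\lambda\Phi(z)/2\le J$ for all $\lambda>1$, which is impossible. So $c>0$. Letting $n\to\infty$ and then $\lambda\to\infty$ gives $c\ge1/J$.

The first inequality in (9) now shows that $S$ is tight, and hence that $h$ is tight under $\nu_n$. Since $\nu_n(E)\le\nu_n(h>s)+c_ne^s\Pi_n(E)$, we conclude that $\Pi_n(E_n)\to0$ implies $\nu_n(E_n)\to0$.

*Step 3: the risk.* Let $\tilde w=d\nu_n/dQ_n$, $T=T_n(z)$ and $L=e^{\sqrt{\sigma_n}}$. Under $\nu_n$, Step 2 gives
$$
\log(\tilde w/T)=\sigma_n(Z-z)+O_P(1),\qquad\nu_n\big(|Z-z|\le2\sigma_n^{-1/2}\big)\to0 .
$$
Hence $\nu_n(T/L\le\tilde w\le TL)\to0$, and
$$
\nu_n(\tilde w\le T/L)=\nu_n(Z\le z)+o(1)\ge c\,\Phi(z)-o(1).
$$
Along a further subsequence, (5) holds for $\nu_n$ with $m\ge\Phi(z)/J$. The risk then converges to $2(1-m)\le2\Psi_\rho(z)$. ∎

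*Proof of Theorem 1.* We first prove the lower bound. Fix $z'>z$ and let $A=\{Z_n<z'\}$. Markov's inequality gives $Q_n(A^c)\le e^{-H_n-z'\sigma_n}$, so $T_n(z)Q_n(A^c)\to0$. Theorem 2 and part 3 of Lemma 4 imply
$$
\liminf_{n\to\infty}\overline R_{T_n(z)}(Q_n,\Pi_n)\ge2\left(1-\frac{\Phi(z')}{\mathbb E\exp\{K\wedge\rho(\zeta-z')_+^2/2\}}\right).\tag{10}
$$
Let $K\uparrow\infty$ and $z'\downarrow z$, and use monotone convergence.

For the upper bounds we construct a diagnostic that uses $\Pi_n$ as a reference. Put
$$
M_n=e^{H_n+z\sigma_n-\sqrt{\sigma_n}},\qquad A_n=\{w_n\le M_n\}.
$$
Then $A_n\subseteq\{Z_n\le z\}$ and $\Pi_n(A_n)\to\Phi(z)$. Retain each proposal $Y_i$ independently with probability $1_{A_n}(Y_i)\,w_n(Y_i)/M_n$. The retained points are independent draws from $\Pi_n(\cdot\mid A_n)$. Their number is binomial, with mean asymptotic to $\Phi(z)e^{\sqrt{\sigma_n}}$.

Let $\nu$ denote the target actually being simulated. The diagnostic passes if both of the following hold:

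- at least $k_n$ points are retained;
- the values of $\log(d\nu/d\Pi_n)$ at the first $k_n$ retained points differ from one another by at most $1/k_n$.

This requires the density of $\nu$ only up to a constant.

Under the target $\Pi_n'$, we have $\log(d\Pi_n'/d\Pi_n)\to0$ in $\Pi_n$ probability. So the diagnostic passes with probability tending to one, provided $k_n\to\infty$ slowly enough.

Now suppose it passes with probability greater than $\delta$ under log-concave targets $\nu_n$. Conditioning on the first retained point produces a constant $c_n>0$ with
$$
\Pi_n\Big(\Big|\log\frac{d\nu_n}{d\Pi_n}-\log c_n\Big|\le\frac1{k_n}\;\Big|\;A_n\Big)\ge\delta^{1/(k_n-1)}\to1 .
$$
Thus Lemma 5 applies to $\nu_n$. The same reasoning holds along any subsequence, so for each $\epsilon>2\Psi_\rho(z)$ the diagnostic is $\epsilon$-reliable for all large $n$. This proves the second statement. Taking $\Pi_n'=\Pi_n$ completes the first. ∎

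The lower bound is unchanged if the diagnostic sees $e^{o(\sigma_n)}$ independent runs, because with high probability all of their proposals still lie in $A$. It therefore covers multiple-chain diagnostics such as $\hat R$.

## 4 Applications

### 4.1 Application: Gaussian mean and variance mismatches

Let both measures be Gaussian, and choose coordinates in which $\Pi_n=N(0,I)$. Up to a constant, $\log w_n(x)=b_n^Tx+\frac12x^TD_nx$ with $D_n$ symmetric. Then
$$
\sigma_n^2=\|b_n\|^2+\tfrac12\|D_n\|_F^2,\qquad\rho_n=\frac{\|b_n\|^2+\frac12\|D_n\|_F^2}{\|b_n\|^2+\|D_n\|_F^2}\in[\tfrac12,1].
$$
Suppose $\sigma_n\to\infty$ and $\|D_n\|_{op}/\sigma_n\to0$. The cumulant of $Z_n$ of order $k\ge3$ is $O((\|D_n\|_{op}/\sigma_n)^{k-2})$, which gives (A1). Since $\xi_n=\nabla Z_n=(b_n+D_nx)/\sigma_n$, (A3) also holds. So Theorem 1 applies whenever $\rho_n$ converges.

A mean mismatch has $D_n=0$ and $\rho=1$. A variance mismatch, $Q_n=N(0,\tau^2I)$ with fixed $\tau\ne1$ and $d_n\to\infty$, has $b_n=0$ and $\rho=1/2$. At $T=\lfloor e^{H_n}\rfloor$ the true risk tends to $1$ in both cases. The certifiable risk tends to $2$ in the first case and to $4-2\sqrt2\approx1.17$ in the second.

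### 4.2 Application: product measures

Let $V_d(x)=\sum_{i\le d}v(x_i)$ and $\log w_d(x)=\sum_{i\le d}f(x_i)$, with $v\in C^3$ and $f\in C^2$ fixed. Assume that $1\le v''\le\kappa$, that $f$ is not constant, and that $f'$ and $f'/v''$ are Lipschitz.

The central limit theorem gives (A1). The matrices $\nabla^2Z_d$ and $\nabla\xi_d$ are diagonal with entries $O(d^{-1/2})$, which gives (A3). So Theorem 1 holds with
$$
\rho=\frac{\operatorname{Var}(f)}{\mathbb E[(f')^2/v'']},
$$
where both moments are taken under $e^{-v}$. For a standard Gaussian target and $f(x)=\sin(kx)+\text{const}$, we obtain $\rho=\tanh(k^2)/k^2$. Together with Section 4.1, this shows that every $\rho\in(0,1]$ occurs.

### 4.3 Application: Bayesian logistic regression

We use the setting of Brown (2026, Section 4.3). The covariates $x_1,\dots,x_N\in\mathbb R^d$ are independent. Each has first coordinate $1$, and its other coordinates are independent, centered, of unit variance and uniformly bounded. The responses follow the logistic model with link $p(t)=1/(1+e^{-t})$ and a true coefficient of bounded norm. The prior is $N(0,\tau^2I)$ with $\tau$ fixed.

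Let $\Pi_N$ be the posterior, $\hat\beta$ its mode, and $\hat H$ the Hessian of its potential at $\hat\beta$. The Laplace proposal is $Q_N=N(\hat\beta,\hat H^{-1})$. Put
$$
s_i=\hat H^{-1/2}x_i,\qquad v_N=\frac12\sum_{i=1}^Np''(x_i^T\hat\beta)\|s_i\|^2s_i,\qquad T_N(z)=1\vee\big\lfloor e^{\|v_N\|^2/2+z\|v_N\|}\big\rfloor .
$$

**Theorem 6.** *Assume $d^{5/3}/N\to0$ and $\|v_N\|\to\infty$ in probability. Then for every $z\in\mathbb R$, in probability over the data,*
$$
\overline R_{T_N(z)}(Q_N,\Pi_N)\to\frac{2\varphi(z)}{\varphi(z)+z_+\Phi(z)} .
$$

These are the hypotheses under which Brown obtains the limit $2(1-\Phi(z))$ for the true risk. The optimal diagnostic is explicit here. It is the one from the proof of Theorem 1, with reference $N(\hat\beta-\hat H^{-1/2}v_N,\hat H^{-1})$. The proof is in Appendix A.

## 5 Power and Limits of Weight Diagnostics

Many diagnostics ignore the positions of the proposals. A *weight diagnostic* uses only the ratios $w(Y_i)/w(Y_j)$, the uniform variables and independent randomization. Examples are rules based on the acceptance rate, the holding times, the effective sample size of the weights, or the largest weight. Let $\overline R^{\,w}_T\ge\overline R_T$ be the certifiable risk when only weight diagnostics are allowed.

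For Gaussian proposals, a single weight diagnostic certifies convergence within a bounded number of window widths. It needs no reference measure and none of (A1)–(A4). Theorem 1 shows that a delay of this order cannot be avoided.

**Theorem 7.** *There is an absolute constant $C$ with the following property. For each $\epsilon\in(0,1)$ there is a weight diagnostic, depending only on $\epsilon$ and $\delta$, that is $\epsilon$-reliable for every $T$ and every Gaussian proposal in every dimension. For every log-concave target, with $H=\mathbb E_\Pi\log w$ and $\sigma^2=\operatorname{Var}_\Pi\log w$, it passes with probability at least $1-\delta$ whenever*
$$
\log T\ge H+C\log^2(e/\epsilon)\sqrt{1+\sigma^2}+\log\log(e/\delta).
$$

The weights do not always suffice to attain the optimal profile.

**Theorem 8.** *Suppose that $Q_n$ is Gaussian, $\log w_n$ is concave, and (A1) holds. Then for every $z\in\mathbb R$,*
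$$
\liminf_{n\to\infty}\overline R^{\,w}_{T_n(z)}(Q_n,\Pi_n)\ge2\Psi_1(z).
$$

This applies to the variance mismatch with $\tau>1$, whose optimal profile is $2\Psi_{1/2}$. Since $\Psi_{1/2}<\Psi_1$ everywhere, every weight diagnostic is strictly suboptimal at every point of that window. We do not determine the exact profile of $\overline R^{\,w}_T$.

*Proof of Theorem 7.* We may take $Q=N(0,I)$. Let $X\sim\Pi$, let $U$ be an independent uniform variable, and define
$$
G(u)=\mathbb E_Q[w\wedge u]=\mathbb P(Uw(X)\le u),\qquad\hat G(u)=\frac1T\sum_{i<T}w(Y_i)\wedge u .
$$
Thus $G(u)=u\,a(u)$. Lemma 3 with $\mu=Q$ shows that $H$ and $\sigma$ are finite.

Let $\lambda=3\log(66/\epsilon)$ and $K=C_0\epsilon^{-2}\log(e/\delta)$, where $C_0\ge144$ is a large absolute constant. The diagnostic fails if $T\le K$. Otherwise define $u_1<u_2<u_3$ by
$$
T\hat G(u_3)=Ku_3,\qquad\hat G(u_1)=\tfrac14\hat G(u_3),\qquad\hat G(u_2)=\tfrac34\hat G(u_3).
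$$
The diagnostic passes if
$$
\log(u_3/u_2)\ge6\lambda^2\log(u_2/u_1).
$$
This condition does not change when all the weights are multiplied by a constant.

*A uniform estimate.* Choose $t_j$ with $a(t_j)=1.04^jK/(2T)$, for those $j\ge0$ for which this value is less than $1$. Chernoff's bound gives $|\hat G(t_j)/G(t_j)-1|\le0.04$ for all $j$, except with probability at most
$$
\sum_{j\ge0}2\exp(-0.04^2\cdot1.04^jK/6)\le\delta .
$$
We work on this event. The functions $G(u)/u$ and $\hat G(u)/u$ are nonincreasing and at most $1$. It follows that $u_3<t_0$ and that $1/1.1\le\hat G/G\le1.1$ on $(0,t_0]$. In particular,
$$
G(u_2)-G(u_1)\ge\Big(\frac{3}{4\cdot1.21}-\frac14\Big)G(u_3)\ge\frac{G(u_3)}3 .
$$

*Reliability.* Suppose the diagnostic passes, and put $m=1-G(u_3)<1$. Lemma 3 is a deterministic inequality for $G$. Apply it with $\kappa=1$, $b=\log\sqrt{u_1u_2}$ and $s=\frac12\log(u_2/u_1)$. This gives $m\le e^{-\lambda(1-m)/3}$. Since $m\log(1/m)\le1-m$, we obtain $m\le e^{1-\lambda/3}$.

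Also $\Pi(w>2u_3)\le2\,\mathbb E_Q(w-u_3)_+=2m$ and $Ta(2u_3)\ge K/2.2$. By (4),
$$
R_T(Q,\Pi)\le6K^{-1/2}+12e^{1-\lambda/3}\le\epsilon .
$$
So a target with risk above $\epsilon$ can pass only off the event above.

*Power.* The variable $\log(Uw(X))$ has mean $H-1$ and standard deviation $\bar\sigma=\sqrt{1+\sigma^2}$. Suppose $T\ge Ke^{H+y\bar\sigma}$ with $y=4+48\lambda^2$. This follows from the stated condition when $C$ is large enough.

Let $u=e^{H-1+y\bar\sigma}$. Chebyshev's inequality gives $G(u)\ge15/16$, so $a(u)>1.1K/T\ge a(u_3)$. Hence $u_3\ge u$ and $G(u_3)\ge15/16$. It follows that $1/16<G(u_1)<G(u_2)<15/16$. By Chebyshev's inequality again, $\log u_1$ and $\log u_2$ lie within $4\bar\sigma$ of $H-1$. Therefore
$$
\log(u_3/u_2)\ge48\lambda^2\bar\sigma\ge6\lambda^2\log(u_2/u_1),
$$
and the diagnostic passes. ∎

*Proof of Theorem 8.* We replace $\Pi_n$ by a target that has the same weight distribution and differs from $Q_n$ in only one coordinate. Take $Q_n=N(0,I)$. For convex sets $A,B$ and $t\in[0,1]$, Ehrhard's (1983) inequality states that
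$$
\Phi^{-1}\big(Q_n(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(Q_n(A))+(1-t)\,\Phi^{-1}(Q_n(B)).
$$
Applied to the superlevel sets of $\log w_n$, it shows that $\{(t,s):Q_n(\log w_n\ge s)\ge\Phi(-t)\}$ is convex. This set is the hypograph of a nondecreasing concave function $g_n$, and $g_n(\zeta)$ has the law of $\log w_n$ under $Q_n$. This reduction is known. It is used for log likelihoods in arXiv:2612.35381.

The target $d\tilde\Pi_n=e^{g_n(x_1)}dQ_n$ is log-concave and has the same weight distribution as $\Pi_n$. It therefore satisfies (A1) with the same $H_n$ and $\sigma_n$, and
$$
\overline R^{\,w}_T(Q_n,\Pi_n)=\overline R^{\,w}_T(Q_n,\tilde\Pi_n)\ge\overline R_T(Q_n,\tilde\Pi_n).
$$

Under $\tilde\Pi_n$, write $x_1=m_n+\ell_nS_n$, where $S_n$ has mean $0$, variance $1$ and log-concave density $p_n$. The Brascamp-Lieb inequality gives $\ell_n\le1$. Standardized log-concave densities on $\mathbb R$ are uniformly bounded and have uniformly exponential tails (Lovász and Vempala, 2007, Section 5). So $\log p_n(S_n)$ is tight, and every weak limit point of $S_n$ has mean $0$ and variance $1$. For suitable constants $b_n$,
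$$
g_n(x_1)=b_n+m_n\ell_nS_n+\tfrac12\ell_n^2S_n^2+\log p_n(S_n)=b_n+m_n\ell_nS_n+O_P(1).
$$
By (A1) and the convergence of types theorem, $S_n\Rightarrow\zeta$.

Weak convergence of log-concave densities to a density implies almost everywhere convergence (Cule and Samworth, 2010, Proposition 2). So the convex functions $-\log p_n$ converge to $-\log\varphi$ locally uniformly, and their one-sided derivatives converge as well. For $z'>z$ and $A=\{S_n<z'\}$, this gives
$$
B_A=(S_n-z')_+^2/2+o_P(1).
$$
The function $g_n$ is nondecreasing and $\tilde\Pi_n(A)\to\Phi(z')$. Hence (A1) implies that $g_n\ge H_n+(z'-o(1))\sigma_n$ on $A^c$, and so $T_n(z)Q_n(A^c)\to0$. Theorem 2 now yields (10) for $\tilde\Pi_n$ with $\rho=1$. Let $K\uparrow\infty$ and $z'\downarrow z$. ∎

## 6 Artificial Intelligence Usage Statement

This manuscript, including its proofs, was written by an AI system.

## Appendix A: Proof of Theorem 6

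Use the coordinates $\theta=\hat H^{1/2}(\beta-\hat\beta)$, in which $Q_N=N(0,I)$, and let $\mathcal G_N=N(-v_N,I)$. Brown (2026, Appendix A and Lemma 10) proves that $\|\Pi_N-\mathcal G_N\|_{TV}\to0$ in probability. It is also shown there that, with probability tending to one,
$$
\max_i\|s_i\|^2\le Cd/N,\qquad\|v_N\|^2\le Cd^2/N .
$$
By the subsequence criterion, it suffices to treat a deterministic sequence of data sets for which these bounds hold, the total variation distance tends to $0$, and $\|v_N\|\to\infty$.

The pair $(Q_N,\mathcal G_N)$ is a Gaussian mean mismatch. Its log weight has mean $\|v_N\|^2/2$ and standard deviation $\|v_N\|$. The standardized log weight is the $1$-Lipschitz function
$$
Z(\theta)=-v_N^T(\theta+v_N)/\|v_N\| .
$$
The second statement of Theorem 1 gives the upper bound $2\Psi_1(z)$.

For the lower bound, let $V$ be the potential of $\Pi_N$. Then
$$
\nabla^2V(\theta)=\sum_{i=1}^Np'(x_i^T\hat\beta+s_i^T\theta)\,s_is_i^T+\tau^{-2}\hat H^{-1}\succeq e^{-\max_i|s_i^T\theta|}\,I,
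$$
because $|p''|\le p'$ and $\nabla^2V(0)=I$. For $X\sim\mathcal G_N$, and hence also for $X\sim\Pi_N$,
$$
\max_i|s_i^TX|=O_P\big(\sqrt{d\log N/N}+d^{3/2}/N\big)=o_P(1).
$$
Thus $\nabla^2V\succeq(1-o_P(1))I$ on the ball of radius $\sqrt{2K}$ about $X$, for each fixed $K$. By (6), $B(X,te)$ is nondecreasing in $t\ge0$. It follows that, simultaneously for all $e$,
$$
B(X,e)\ge(1-o_P(1))\big(K\wedge\|e\|^2/2\big).
$$
Let $z'>z$ and $A=\{Z<z'\}$. Since $Z$ is $1$-Lipschitz,
$$
K\wedge B_A(X)\ge K\wedge\frac{(Z(X)-z')_+^2}2-o_P(1).
$$
Moreover, $Z\Rightarrow\zeta$ under $\Pi_N$, and $Q_N(A^c)\le e^{-\|v_N\|^2/2-z'\|v_N\|}=o(1/T_N(z))$. Theorem 2 gives (10) with $\rho=1$. Letting $K\uparrow\infty$ and $z'\downarrow z$ completes the proof. ∎
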